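# UNDECIDABILITY OF CONVERGENCE TO THE GLOBAL SOLUTION IN D.C. PROGRAMMING: EXAMPLES AND CONSEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham Dinh and Le Thi asked for conditions on the d.c. decomposition and the initial point under which the d.c. algorithm (DCA) reaches a global solution. We show that, for DCA in exact arithmetic, no necessary and sufficient condition can be checked by an algorithm, even for one fixed program. The program minimizes a quartic polynomial over a product of discs and a segment, and its DCA is gradient projection with unit step. It has two critical points, and every DCA sequence converges to one of them. Telling which one from a rational initial point is equivalent to the halting problem. The same holds for a separable quadratic objective with a suitable quartic decomposition. It also holds, for every step size, for gradient projection on a concave semialgebraic $C^1$ program in 27 variables whose gradient is not Lipschitz. In these examples (with rational step size) the running time of successful runs has no computable bound, and the probability of success from a uniformly random initial point is not a computable number.

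*Key words.* d.c. programming, DCA, global optimality, gradient projection, proximal regularization, counter machine, undecidability.

## 1. Introduction

We consider d.c. programs

$$\text{(P)}\qquad \alpha=\inf\{f(x)=g(x)-h(x):\ x\in\mathbb R^N\},$$

with $g$ and $h$ convex, and the simplified DCA

$$y^k\in\partial h(x^k),\qquad x^{k+1}\in\partial g^*(y^k).$$

Pham Dinh and Le Thi [16] proved that DCA is a descent method whose limit points are critical when both sequences are bounded and $\alpha$ is finite. They reported that its limit is often a global solution, and asked for conditions on the decomposition and the initial point that guarantee this. Our purpose is to show how far an answer can go. Sufficient conditions may well be found, but an effective characterization does not exist.

Three lines of earlier work bear on the question.

(i) *Convergence theory.* For semialgebraic data, strong convexity and a Lipschitz gradient make bounded DCA and gradient projection sequences converge [2], [13]. The number of steps needed to reach an approximately critical point has explicit bounds [1], [11]. These results do not identify the limit. Gradient projection can converge to a strict saddle point with positive probability [15], and our examples use this phenomenon.

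(ii) *Lower bounds for descent methods.* Gradient descent may need exponential time to escape saddle points [7]. Finding an approximate stationary point is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ [8]. Symmetric Hopfield networks [18] and online gradient descent [5] can carry out space-bounded computations. In these works the size of the instance limits the computation.

(iii) *Undecidability in dynamical systems.* Analytic maps can simulate Turing machines in the presence of errors [9] and can have noncomputable basins of attraction [10]. There are Turing complete smooth gradient fields, built from data that are not semialgebraic [4]. Recently, positivity was shown to be undecidable for polynomial maps, including homogeneous quadratic ones [17], and so was Lyapunov stability for polynomial vector fields [12]. These polynomial systems are not required to be descent methods.

To our knowledge, undecidability of the limit was not known for an iteration covered by (i). Theorem 1 establishes it. There $g$ is strongly convex, $h$ is a quartic polynomial convex near the feasible set, and every sequence eventually converges at a doubly exponential rate. The component $h$ is not strongly convex, and the step size is prescribed. Theorem 2 removes both restrictions, at the price of a gradient that is continuous but not Lipschitz. In particular, the proximal regularization of [16, Section 5] does not in general restore decidability.

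The mechanism is as follows. The variables are $(u,v,s)$. The vector $v$ tends to zero, and its *direction* carries a computation. The gradient of $h$ writes a function of $v$ into $u$, and the curved boundary of the feasible set turns $u$ back into $v$. Symmetry of the Hessian forces a reaction of $u$ on $v$, but the multipliers of the active constraints absorb it. The variable $s$ is held at an unstable endpoint of its interval until the computation halts.

Section 2 fixes the notation and describes a counter machine, which Section 3 simulates by homogeneous maps. Sections 4 and 5 contain the examples. Section 6 derives the consequences for stopping rules and random initial points, and shows in what sense the examples are extremal.

## 2. DCA and counter machines

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. The vector $w^{[l]}$ has coordinates $w_i^l$, and $Q^{\circ j}$ is the $j$th iterate of a map $Q$. A *box* is a product of nondegenerate compact intervals with rational endpoints. The letter $A$ denotes constants that may change from line to line.

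### 2.1. Description of DCA

Throughout, $C$ is a compact convex set with indicator function $\chi_C$ and projection $P_C$, and $g=\varphi+\chi_C$. The functions $\varphi$ and $h$ are convex and $C^1$ on a closed convex neighbourhood of $C$, and $\varphi$ is strongly convex there. Outside that neighbourhood we set $h=+\infty$, as in [16, Section 7.2]. For $x^0\in C$, DCA is the single-valued iteration

$$x^{k+1}=\operatorname{argmin}\{\varphi(x)-\langle\nabla h(x^k),x\rangle:\ x\in C\}. \tag{1}$$

Its fixed points are the critical points, that is, the $x\in C$ with $\langle\nabla\varphi(x)-\nabla h(x),x'-x\rangle\ge0$ for all $x'\in C$. By [16, Theorem 3], the sequence $f(x^k)$ is nonincreasing, $x^{k+1}-x^k\to0$, and every limit point of $\{x^k\}$ is critical.

### 2.2. A machine with two counters

Given a finite list of positive fractions, multiply a positive integer by the first fraction that gives an integer, and repeat. The process stops when no fraction applies. Conway [6] showed that such lists simulate register machines. Hence there is a list for which the set $\mathcal H$ of integers $n\ge1$ from which the process stops is a complete recursively enumerable set. We fix such a list.

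Let $M$ be a common multiple of the denominators. The fraction applied to an integer depends only on its residue $j\in\{0,\dots,M-1\}$ modulo $M$. Call it $r_j$ when it exists. Following Minsky's method [14], we execute the process with two counters $c_1,c_2$.

| State | Test | Action | Next state |
|---|---|---|---|
| $\mathrm{div}_j$ | $c_1>0$ | subtract 1 from $c_1$; if $j=M-1$, add 1 to $c_2$ | $\mathrm{div}_{j+1\bmod M}$ |
| $\mathrm{div}_j$ | $c_1=0$ | add $jr_j$ to $c_1$ if $r_j$ exists | $\mathrm{mul}_j$ if $r_j$ exists, otherwise halt |
| $\mathrm{mul}_j$ | $c_2>0$ | subtract 1 from $c_2$; add $Mr_j$ to $c_1$ | $\mathrm{mul}_j$ |
| $\mathrm{mul}_j$ | $c_2=0$ | none | $\mathrm{div}_0$ |

Number the halting state $0$ and the other states $1,\dots,S$. On input $n$ the machine starts in state $\mathrm{div}_0$ with counters $(n,0)$. Let $\gamma^k=(c_1^k,c_2^k,\sigma^k)$ be its counters and state at time $k$, and let $\tau(n)\le\infty$ be its halting time.

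A *round* consists of a division phase and the following multiplication phase, if there is one. It performs one step of Conway's process. Thus $\tau(n)<\infty$ exactly when $n\in\mathcal H$. Also $|\gamma^k|\le A(n+k)$.

In every round, each counter vanishes at least once and takes any given value at most $M+1$ times. Put

$$w_k=(1+c_1^k)^{-3}+(1+c_2^k)^{-3}.$$

Suppose that $k_1<\tau(n)$ and that one counter is nonzero at all times in $(k_0,k_1]$. Then $[k_0,k_1]$ meets at most two rounds, so

$$\sum_{k=k_0}^{k_1}w_k\le4(M+1)\sum_{j\ge1}j^{-3}\le W:=5(M+1). \tag{2}$$

### 2.3. Recognition by DCA

Each of our programs has exactly two critical points: the origin, where $f=0$, and the unique global solution $x^*=(0,\dots,0,1)$, where $f=-1/2$.

We say that DCA *recognizes* $\mathcal H$ if there is a computable sequence of boxes $B_n\subset C$ such that, for every $x^0\in B_n$,

$$x^k\to x^*\ \text{ if } n\in\mathcal H,\qquad x^k\to0\ \text{ if } n\notin\mathcal H.$$

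## 3. Simulation of the machine by homogeneous maps

DCA will reproduce a homogeneous map only to leading order. We therefore need a simulation that tolerates errors, and we construct one directly. The idea of damping errors with functions that are flat at the admissible values is familiar from [9].

### 3.1. A rational map

Let $e_i=1$ if $c_i=0$, and $e_i=0$ otherwise. A step of the machine has the form

$$(c_1,c_2,\sigma)\mapsto(c_1,c_2,0)+F(e_1,e_2,\sigma).$$

By Hermite interpolation, extend $F$ to a polynomial map of $\mathbb R^3$ with rational coefficients whose derivative vanishes on $\{0,1\}^2\times\{1,\dots,S\}$. For $0<\varepsilon\le1/4$ put $\zeta(t)=(1+t^4/\varepsilon^2)^{-1}$ and

$$R(z)=\big((1-\zeta(z_1))z_1,\ (1-\zeta(z_2))z_2,\ 0\big)+F\big(\zeta(z_1),\zeta(z_2),z_3\big).$$

**Lemma 1.** *If $\varepsilon$ is small enough, the following holds for every $n$ and every finite $I\le\tau(n)$. If $z^0,\dots,z^I\in\mathbb R^3$ satisfy*

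$$|z^0-\gamma^0|+\sum_{k<I}|z^{k+1}-R(z^k)|\le\varepsilon^2,$$

*then $|z^k-\gamma^k|\le\varepsilon$ for all $k\le I$.*

*Proof.* Put $\Delta_i^k=|z_i^k-\gamma_i^k|$. The conclusion holds at time $0$. Assume that it holds up to a time $k_1<I$, and let $k\le k_1$ and $i\in\{1,2\}$.

If $c_i^k=0$, then

$$1-\zeta(z_i^k)\le\varepsilon^2,\qquad |(1-\zeta(z_i^k))z_i^k|\le\varepsilon^3,\qquad w_k\ge1.$$

If $c_i^k\ge1$, then $z_i^k\ge(1+c_i^k)/3$, so

$$\zeta(z_i^k)\le81\varepsilon^2w_k,\qquad \zeta(z_i^k)z_i^k\le27\varepsilon^2w_k.$$

In both cases $\zeta(z_i^k)$ differs from the true test $e_i$ by at most $\min\{1,81\varepsilon^2w_k\}$. Within distance 1 of an interpolation node, the error in $F$ is at most a constant times the squared error in its argument. Hence there is a constant $A$, independent of $\varepsilon$ and $n$, such that the numbers

$$d_k=A(\varepsilon\Delta_3^k+\varepsilon^2w_k)+|z^{k+1}-R(z^k)|$$

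satisfy

$$\Delta_3^{k+1}\le d_k,\qquad
\Delta_i^{k+1}\le\begin{cases}d_k&\text{if }c_i^k=0,\\ \Delta_i^k+d_k&\text{if }c_i^k>0.\end{cases} \tag{3}$$

Fix $i$. Let $k_0$ be the last time not exceeding $k_1$ at which $c_i$ vanishes, or $k_0=0$ if there is none. Put $\Sigma=\sum_{k=k_0}^{k_1}d_k$. By (3), $\sum_{k=k_0}^{k_1}\Delta_3^k\le\varepsilon+\Sigma$. Together with (2), this gives

$$\Sigma\le A\varepsilon(\varepsilon+\Sigma)+AW\varepsilon^2+\varepsilon^2.$$

If $A\varepsilon\le1/2$, then $\Sigma\le2(A+AW+1)\varepsilon^2$. By (3) again, both $\Delta_3^{k_1+1}$ and $\Delta_i^{k_1+1}$ are at most $\varepsilon^2+\Sigma$. This is at most $\varepsilon$ when $\varepsilon$ is small. □

We fix a rational $\varepsilon$ for which Lemma 1 holds. Then $R=(p_1,p_2,p_3)/q$, where $p_i$ and $q$ are polynomials with rational coefficients and $q\ge1$ on $\mathbb R^3$.

### 3.2. Homogeneous form of the simulation

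Let $l\in\{2,4\}$. Encode $z\in\mathbb R^3$ by the nonnegative vector

$$\kappa(z)=\big(1,\ ((z_i+j)^l)_{1\le i\le3,\ 0\le j<l}\big)\in\mathbb R^{3l+1}.$$

The $(l-1)$th finite difference of $t^l$ is a nonconstant affine function of $t$. Hence there is a rational linear map $L$ with $L\kappa(z)=z$. For $a\in\mathbb R^{3l+1}$ with first coordinate $a_0$, put

$$\pi(a)=La/a_0\quad(a_0\ne0),\qquad \Lambda_0(a)=a_0-2(La)_3.$$

Let $E$ be an integer at least as large as the degrees of $q$ and of the $p_i$, and let $D=lE$. The components of

$$P(a)=a_0^E\,\big(q(z),\ (p_i(z)+jq(z))_{i,j}\big),\qquad z=\pi(a),$$

are forms of degree $E$ in $a$, and

$$P(a)^{[l]}=a_0^D\,q(z)^l\,\kappa(R(z)). \tag{4}$$

We allow additional idle coordinates $b$, which may be absent. Write $v=(a,b)\in\mathbb R^m$ and

$$G(v)=\big(P(a)^{[l]},\ H(b)\big), \tag{5}$$

where $H$ is any homogeneous polynomial map of degree $D$.

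**Proposition 1.** *For each $K\ge1$ there is a computable sequence of boxes $V_n\subset(0,1/K]^m$ with the following property. Let $I\le\tau(n)$ be finite and let $v^0\in V_n$. Suppose that, for $i<I$ and some numbers $\lambda_i>0$,*

$$|v^{i+1}|\le\tfrac12|v^i|,\qquad |v^{i+1}/\lambda_i-G(v^i)|\le K|v^i|^{D+1/8}. \tag{6}$$

*Then $v^I=(a,b)$ satisfies $a_0>0$, $K|b|\le a_0$ and $K|v^I|^2\le a_0$. Moreover,*

$$\Lambda_0(a)\le-a_0/2\ \text{ if } I<\tau(n),\qquad \Lambda_0(a)\ge a_0/2\ \text{ if } I=\tau(n).$$

*Proof.* We shall choose a small rational $\delta\in(0,1/2]$ and then a small rational $\omega>0$, both independent of $n$. The constants $A$ below do not depend on $n,i,K,\delta,\omega$. Put $J=8(lD+3)+l$ and

$$V_n=\omega n^{-J}\Big((\kappa(\gamma^0),0)+\delta n^{-3}[\tfrac12,1]^m\Big).$$

Then $|v^i|\le A\omega\,2^{-i}n^{l-J}$. In particular $V_n\subset(0,1/K]^m$ for small $\omega$. Since $n+i\le n(1+i)$, we also have

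$$(n+i)^{lD+3}\,|v^i|^{1/8}\le A\omega^{1/8}. \tag{7}$$

Write $v^i=(a^i,b^i)$, and set $z^i=\pi(a^i)$, $\bar z^0=\gamma^0$ and $\bar z^{i+1}=R(z^i)$. We prove by induction that these vectors are defined and that

$$v^i=t_i\big((\kappa(\bar z^i),0)+\theta^i\big),\qquad t_i>0,\quad |\theta^i|\le\delta(n+i)^{-3},\quad |\bar z^i-\gamma^i|\le\varepsilon. \tag{8}$$

This is clear for $i=0$. Whenever (8) holds, we have $a_0^i\ge t_i/2$. Using $|\gamma^i|\le A(n+i)$, we then obtain

$$|v^i|\le A(n+i)^la_0^i,\qquad |b^i|\le2\delta(n+i)^{-3}a_0^i,\qquad |z^i-\bar z^i|\le A\delta(n+i)^{-2}. \tag{9}$$

Assume (8) up to an index $i<I$. For small $\delta$, the last bounds in (9) have sum at most $\varepsilon^2$. Lemma 1, applied to $z^0,\dots,z^i,\bar z^{i+1}$, gives $|\bar z^{i+1}-\gamma^{i+1}|\le\varepsilon$.

Put $t_{i+1}=\lambda_i(a_0^i)^Dq(z^i)^l$ and define $\theta^{i+1}$ by the first equality in (8). By (4)–(7), (9) and $q\ge1$,

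$$|\theta^{i+1}|\le\frac{|H(b^i)|+K|v^i|^{D+1/8}}{(a_0^i)^D}\le A(\delta^2+K\omega^{1/8})(n+i)^{-3}.$$

Choose $\delta$ and then $\omega$ so that $A(\delta^2+K\omega^{1/8})\le\delta/8$. This proves (8) for $i+1$.

Finally, (7) and (9) give $|b^I|\le2\delta a_0^I$ and $|v^I|^2\le A\omega^{1/8}a_0^I$. These imply the first assertions when $\delta$ and $\omega$ are small. Lemma 1, applied to $z^0,\dots,z^I$, gives $|z_3^I-\sigma^I|\le1/4$. The last assertion follows because $\Lambda_0(a^I)=a_0^I(1-2z_3^I)$. □

Both examples use variables $x=(u,v,s)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$. Let $\nu_n>0$ be the least value of a coordinate on $V_n$, and put

$$B_n=[-\nu_n,\nu_n]^m\times V_n\times[0,\nu_n^2]. \tag{10}$$

On $B_n$ we have $|u_i|\le v_i\le1/K$ and $s\le|v|^2$.

## 4. DCA for quartic d.c. programs

### 4.1. Description of the programs

Take $l=2$ and $E=2\cdot4^{T-1}$ with $T\ge2$ large enough, so that $D=4^T$. We first split the map $P^{[2]}$ into $T$ maps whose components are squares of quadratic forms.

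Let $Y_0=\mathbb R^7$. For $0\le j\le T-2$, let $\Phi_j:Y_j\to Y_{j+1}$ list all quadratic monomials in the coordinates of $Y_j$ and all sums of two distinct such monomials. This defines the space $Y_{j+1}$. The components of $Q_j=\Phi_j^{[2]}$ span the quartic forms on $Y_j$, and $|Q_j(w)|\ge|w|^4$.

By induction, the components of $Q_{T-2}\circ\dots\circ Q_0$ span the forms of degree $4^{T-1}$ on $Y_0$. So there is a homogeneous quadratic map $\Phi_{T-1}:Y_{T-1}\to Y_0$ with rational coefficients such that

$$\Phi_{T-1}\circ Q_{T-2}\circ\dots\circ Q_0=P.$$

Put $\mathbb R^m=Y_0\oplus\dots\oplus Y_{T-1}$ and write $v=(a,b)$ with $a\in Y_0$. Let $\Phi:\mathbb R^m\to\mathbb R^m$ send block $j$ to block $j+1\bmod T$ by $\Phi_j$. Define

$$Q=\Phi^{[2]},\qquad \Lambda(v)=\Lambda_0(a)-\sum_ib_i.$$

Then $G=Q^{\circ T}$ has the form (5).

For $0<j<T$, all coordinates of $Q^{\circ j}(v)$ are nonnegative. Its block $j$ has a coordinate at least $|a|^{4^j}$, and its block $0$ is $O(|b|^{4^j})$. Hence there is $\delta_0>0$ such that

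$$\Lambda(Q^{\circ j}(v))\le-\tfrac12|v|^{4^j}\qquad\text{if } 0<j<T \text{ and } |b|\le\delta_0|a|. \tag{11}$$

The feasible set is

$$C=\{(u,v,s):\ u_i^2+(v_i-1)^2\le1\ \ (1\le i\le m),\ \ 0\le s\le1\}.$$

On $C$ we have $0\le v_i\le2$ and $u_i^2\le2v_i$. The boxes (10) lie in $C$. For a rational $\mu>0$ and $\vartheta\in\{0,1\}$, put

$$\Psi(x)=\langle u,\Phi(v)\rangle+\|u\|^2\|v\|^2+s\Lambda(v),$$

$$\varphi=\tfrac12\|x\|^2+\vartheta\mu\Psi,\qquad h=\tfrac12\|v\|^2-3\sum_iv_i+s^2+\mu\Psi. \tag{12}$$

The objective on $C$ is

$$f=\tfrac12\|u\|^2+3\sum_iv_i-\tfrac12s^2-(1-\vartheta)\mu\Psi.$$

For $\vartheta=0$, DCA is the gradient projection $x^{k+1}=P_C(x^k-\nabla f(x^k))$. For $\vartheta=1$, the objective is a separable quadratic function.

### 4.2. Convergence of DCA

**Theorem 1.** *For every sufficiently small rational $\mu>0$ and for $\vartheta\in\{0,1\}$, the following statements hold.*

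(i) *On a ball containing $C$ in its interior, $h$ is convex and $\varphi$ is strongly convex.*

(ii) *The critical points are $0$ and $x^*$, and $x^*$ is the unique global solution. Every DCA sequence converges to one of them, say $x^\infty$, and $|x^k-x^\infty|^2\le8\cdot2^{-2^k}$ for all large $k$.*

(iii) *DCA recognizes $\mathcal H$.*

*Proof of* (i). The second derivative of $\Psi$ in the direction $(\dot u,\dot v,\dot s)$ is

$$2\|v\|^2\|\dot u\|^2+2\langle\dot u,\Phi'(v)\dot v\rangle+8\langle u,\dot u\rangle\langle v,\dot v\rangle+2\langle u,\Phi(\dot v)\rangle+2\|u\|^2\|\dot v\|^2+2\dot s\Lambda(\dot v).$$

On a fixed ball, the sum of the second and third terms is at least

$$-A\|v\|\,\|\dot u\|\,\|\dot v\|\ \ge\ -2\|v\|^2\|\dot u\|^2-\tfrac18A^2\|\dot v\|^2.$$

So the whole expression is at least $-A'(\|\dot v\|^2+\dot s^2)$ for a constant $A'$. It suffices to take $\mu A'\le1/2$. □

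The other two statements rest on a description of one step.

**Lemma 2.** *Let $\mu$ be small enough, and let $x^+=(u^+,v^+,s^+)$ be the DCA successor of $x=(u,v,s)\in C$. Then*

(a) $|v^+|\le\frac14|v|^2\le\frac12|v|$ *and* $\mu|\Lambda(v)|\le\frac14|v|$;

(b) $s^+=P_{[0,1]}\big(2s+\mu\Lambda(v)-\vartheta\mu\Lambda(v^+)\big)$;

(c) *if $s\le|v|$, then $v^+=\frac{\mu^2}{32}Q(v)+O(|v|^{9/2})$, uniformly in $x$.*

*Proof.* The optimality condition for (1) reads $x^+=P_C(y)$, where $y=\nabla h(x)-\vartheta\mu\nabla\Psi(x^+)$. Its last coordinate is (b).

There is a constant $A$, independent of $\mu$, such that on $C$

$$|\nabla_u\Psi|\le A|v|^2,\qquad |\nabla_v\Psi|\le A(|v|+s),\qquad |\Lambda(v)|\le A|v|. \tag{13}$$

Take $\mu A\le1/8$, which gives the second claim in (a). Write the coordinates of $y$ in the plane of the $i$th disc as $(\eta_i,1-\beta_i)$. Then

$$\eta=\mu\nabla_u\Psi(x)-\vartheta\mu\nabla_u\Psi(x^+),$$

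$$\beta_i=4-v_i-\mu\,\partial_{v_i}\Psi(x)+\vartheta\mu\,\partial_{v_i}\Psi(x^+)\ge1.$$

This point is not in the open disc, so radial projection gives

$$v_i^+=1-(1+\eta_i^2/\beta_i^2)^{-1/2}\le\eta_i^2/2. \tag{14}$$

By (13) and $|v|,|v^+|\le2$,

$$|v^+|\le\mu^2A^2(|v|^4+|v^+|^4)\le\tfrac1{16}|v|^2+\tfrac18|v^+|.$$

This proves (a).

Now let $s\le|v|$. By (a) and (b), $s^+\le3|v|$, so (13) gives $\beta_i=4+O(|v|)$. Since $|u|^2\le2|v|$,

$$\eta=\mu\Phi(v)+2\mu\|v\|^2u+O(|v^+|^2)=\mu\Phi(v)+O(|v|^{5/2}).$$

Substitution in (14) gives (c). □

*Proof of* (ii). Lemma 2(a) gives $|v^k|\le4\cdot2^{-2^k}$. Hence $|u^k|^2$ and $|v^k|^2$ are at most $8\cdot2^{-2^k}$. If $s^k\le|v^k|$ for all $k$, then $x^k\to0$ with the stated bound.

Suppose instead that $s^k>|v^k|$ for some $k$. By Lemma 2(a) and (b),

$$s^{k+1}\ge\min\{1,\tfrac32s^k\}\ge s^k>|v^{k+1}|.$$

The argument repeats, so $s^k=1$ from some time on, and $x^k\to x^*$ with the stated bound.

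Both $0$ and $x^*$ are fixed points, and the convergence just proved excludes any other. A global solution exists and is critical, and $f(x^*)<f(0)$. □

*Proof of* (iii). The constants in $O(\cdot)$ below depend only on the program. Let $1\le j\le T$, and suppose that $s\le|v|$ at the times $k,\dots,k+j-1$. Iterating Lemma 2(c) and using the homogeneity of $Q$, we obtain constants $\chi_j>0$ such that

$$v^{k+j}=\chi_jQ^{\circ j}(v^k)+O\big(|v^k|^{4^j+1/2}\big). \tag{15}$$

Take $K$ large, let $B_n$ be given by Proposition 1 and (10), and let $x^0\in B_n$. Then $|v^k|\le1/K$ for all $k$. We prove by induction on $k\le T\tau(n)$ that $s^k\le|v^k|^2$ and that

$$\mu\Lambda(v^k)\le-3|v^k|^2\ \text{ if } k<T\tau(n),\qquad \mu\Lambda(v^k)\ge3|v^k|^2>0\ \text{ if } k=T\tau(n). \tag{16}$$

The bound on $s$ holds at time $0$. Suppose that it holds up to the time $k=iT+j$, where $0\le j<T$. By (15) and Lemma 2(a), the vectors $v^0,v^T,\dots,v^{iT}$ satisfy (6) with all factors $\lambda$ equal to $\chi_T$. So Proposition 1 applies to $v^{iT}=(a,b)$.

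- Let $j=0$. For $K\ge4m$ we have $|\Lambda(v^k)-\Lambda_0(a)|\le a_0/4$. Thus $\Lambda(v^k)$ has the sign of $\Lambda_0(a)$, and $|\Lambda(v^k)|\ge a_0/4\ge K|v^k|^2/4$. This gives (16) if $\mu K\ge12$.
- Let $j>0$, and put $t=|v^{iT}|\le1/K$. For $K\ge1/\delta_0$, relations (11) and (15) give $\Lambda(v^k)\le-\frac12\chi_jt^{4^j}+O(t^{4^j+1/2})$ and $|v^k|^2=O(t^{2\cdot4^j})$. This gives (16) for large $K$.

Lemma 2(a) also gives $\mu|\Lambda(v^{k+1})|\le|v^k|^2/16$. If $k<T\tau(n)$, then (16) and Lemma 2(b) yield $s^{k+1}=0$, which completes the induction.

If $n\notin\mathcal H$, then $s^k=0$ for all $k\ge1$, and $x^k\to0$. If $n\in\mathcal H$, then at $k=T\tau(n)$ we get

$$s^{k+1}\ge\min\{1,2|v^k|^2\}>|v^{k+1}|.$$

By the proof of (ii), $x^k\to x^*$. □

**Comments on Theorem 1.**

(i) The dimension $2m+1$ is large but fixed. The input $n$ enters only through the initial point.

(ii) For $\vartheta=1$ the decomposition alone causes the undecidability. If $\mu\Psi$ is deleted from both components, the objective is unchanged, and DCA reaches $x^*$ exactly when $s^0>0$. The coefficient $\mu$ may be arbitrarily small.

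(iii) The theorem concerns exact arithmetic, since the computation takes place at doubly exponentially small scales.

## 5. Proximal regularization and arbitrary step sizes

Adding $\frac\rho2\|x\|^2$ to both components of (12) puts a term $\rho u$ into $\eta$, and this term overwhelms $\mu\Phi(v)$. We now give an example that survives every such regularization. It is a convex maximization problem.

### 5.1. Description of the program

Take $l=4$ and no idle coordinates. Thus $m=13$, $v=a$ and $G=P^{[4]}$. Let

$$C=\{(u,v,s)\in\mathbb R^{27}:\ |u_i|^{4/3}\le v_i\le1\ \ (1\le i\le13),\ \ 0\le s\le1\}.$$

This set contains the boxes (10). For small rational numbers $t_0,\mu>0$, put $\psi(t)=\max\{0,1-t/t_0\}^3$ and

$$\Omega(u,v)=\big(\|u\|^2+\|v\|^{5/4}\big)^{9/10},\qquad \Xi(v)=\|v\|^{1/2-E}P(v),$$

$$h_1(u,v)=\Omega(u,v)+\mu\,\psi\!\left(\frac{\|u\|^2}{\|v\|^{5/4}}\right)\langle u,\Xi(v)\rangle.$$

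When $v=0$, both $\Xi$ and the last term are defined to be zero.

**Lemma 3.** *If $t_0$ and then $\mu$ are small enough, $h_1$ is convex and $C^1$ on $\mathbb R^{26}$. On $C$ it satisfies*

$$\nabla_uh_1=\mu\,\Xi(v)+O(|v|^{5/8}),\qquad \nabla_vh_1=O(|v|^{1/8}). \tag{17}$$

*Proof.* The function $\Omega$ is the $\ell_{10/9}$ norm of the pair $(\|u\|^{9/5},\|v\|^{9/8})$, so it is convex. At points with $u=0$ and $\|v\|=1$, its Hessian has the eigenvalues $9/5$, $9/8$ and $9/64$. Choose $t_0$ so that this Hessian is positive definite on the compact set $\{\|v\|=1,\ \|u\|^2\le t_0\}$. Choose $\mu$ so that the Hessian of $h_1$ is positive definite there too. Near the other points with $\|v\|=1$ we have $h_1=\Omega$.

The identity

$$h_1(t^{5/8}u,tv)=t^{9/8}h_1(u,v)\qquad(t>0) \tag{18}$$

now shows that $h_1$ has a positive semidefinite Hessian wherever $v\ne0$.

Near a point with $v=0$ and $u\neq0$, the function $h_1$ equals $\Omega$, which is differentiable there. At the origin it is $O(\|u\|^{9/5}+\|v\|^{9/8})$, so it has gradient zero. Thus $h_1$ is differentiable everywhere. It is convex on every segment missing the subspace $\{v=0\}$, and such segments are dense. Hence it is convex, and therefore $C^1$.

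On $C$ we have $|u|\le|v|^{3/4}$. Consequently $\nabla_u\Omega=O(|v|^{-1/8}|u|)=O(|v|^{5/8})$, and the argument of $\psi$ is $O(|v|^{1/4})$. The $u$-gradient of the last term of $h_1$ is then $\mu\,\Xi(v)+O(|v|^{3/4})$. This proves the first estimate. The second follows from (18), because $\|u\|/\|v\|^{5/8}$ is bounded on the part of $C$ where $v\neq0$. □

Decrease $\mu$ so that also $\mu|\Lambda_0(v)|\le|v|/2$. For an integer $\beta$, put

$$h_0(x)=h_1(u,v)+\tfrac12\big(s+\mu\Lambda_0(v)\big)^2-\beta\sum_iv_i.$$

By (17) there is $A\ge1$, independent of $\beta$, such that on $C$

$$|\nabla_uh_0|\le A|v|^{1/2},\qquad |\partial_{v_i}h_0+\beta|\le A(|v|^{1/8}+s). \tag{19}$$

Fix $\beta\ge4A+2$. We minimize over $C$ the function $f=-h_0$, which is concave, semialgebraic and $C^1$ on $\mathbb R^{27}$. For $\rho>0$ the regularized decomposition is

$$g=\tfrac\rho2\|x\|^2+\chi_C,\qquad h=\tfrac\rho2\|x\|^2+h_0.$$

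Both components are strongly convex, and DCA is

$$x^{k+1}=P_C\big(x^k-\rho^{-1}\nabla f(x^k)\big). \tag{20}$$

### 5.2. Convergence of the regularized DCA

**Theorem 2.** (i) *The critical points are $0$ and $x^*$, and $x^*$ is the unique global solution. For each fixed $\rho>0$, every sequence* (20) *converges to one of them.*

(ii) *For every $\rho>0$, the iteration* (20) *recognizes $\mathcal H$. Given $\bar\rho>0$, the same boxes serve for all $\rho\in(0,\bar\rho]$, even if $\rho$ varies arbitrarily in this interval from step to step.*

*Proof.* Let $x\in C$ and $\rho\ge0$ satisfy $\rho|v|^{3/4}\le1$. Let $x^+$ minimize

$$\tfrac\rho2\|x'\|^2-\langle\rho x+\nabla h_0(x),x'\rangle$$

over $x'\in C$. Put

$$\eta_i=\rho u_i+\partial_{u_i}h_0(x),\qquad \beta_i=-\rho v_i-\partial_{v_i}h_0(x).$$

By (19), $\beta_i\ge2A+1>|\eta_i|$. The pair $(u_i^+,v_i^+)$ minimizes

$$\tfrac\rho2(u'^2+v'^2)-\eta_iu'+\beta_iv'\quad\text{subject to}\quad|u'|^{4/3}\le v'\le1.$$

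The lower constraint is therefore active, and we may write $|u_i^+|=\xi_i^3$ and $v_i^+=\xi_i^4$. The optimality condition in the one remaining variable is

$$\rho\xi_i^3+\tfrac43(\beta_i+\rho\xi_i^4)\xi_i=|\eta_i|. \tag{21}$$

Its nonnegative root lies in $[0,1)$, since $\beta_i>|\eta_i|$.

(i) If $x$ is critical, we may take $\rho=0$ and $x^+=x$. Then (19) and (21) give $|v|\le|v|^2/16$, so $u=v=0$. At such a point $\partial_sh_0=s$, which forces $s\in\{0,1\}$. Conversely, these two points are critical, and $f(x^*)=-1/2<f(0)=0$. By Section 2.1, the steps of (20) tend to zero and all its limit points belong to this two-point set. Hence the sequence converges.

(ii) Let $0<\rho\le\bar\rho$ and $|v|\le1/K$, with $K$ large. The constants in $O(\cdot)$ may now depend on $\bar\rho$, but not on $\rho$ or $K$.

By (17) and $|u|\le|v|^{3/4}$, we have $\eta=\mu\,\Xi(v)+O(|v|^{5/8})$. So (21) gives $\xi_i=O(|v|^{1/2})$ and

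$$|v^+|=O(|v|^2). \tag{22}$$

In particular $|v^+|\le|v|/2$ for large $K$. If moreover $s\le|v|$, then $\beta_i=\beta+O(|v|^{1/8})$, and (21) yields

$$\xi_i=\frac{3\mu}{4\beta}\,|\Xi_i(v)|+O(|v|^{5/8}).$$

Taking fourth powers, we obtain for $v\neq0$

$$v^+=\Big(\frac{3\mu}{4\beta}\Big)^4\|v\|^{2-D}\Big(G(v)+O(|v|^{D+1/8})\Big).$$

For large $K$ this is condition (6). The last coordinate obeys

$$s^+=P_{[0,1]}\Big(s+\frac{s+\mu\Lambda_0(v)}{\rho}\Big). \tag{23}$$

Let $x^0\in B_n$, and suppose that $s\le|v|^2$ at all times up to some $k\le\tau(n)$. Applying Proposition 1 successively at these times, we find that $v^k\ne0$ and $|\Lambda_0(v^k)|\ge K|v^k|^2/2$. The sign of $\Lambda_0(v^k)$ is negative if $k<\tau(n)$ and positive if $k=\tau(n)$.

In the first case (23) gives $s^{k+1}=0$, provided $\mu K\ge2(\bar\rho+1)$. The induction therefore continues up to $\tau(n)$. If $n\notin\mathcal H$, it follows that $x^k\to0$.

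If $k=\tau(n)<\infty$, then (22) and (23) give, for large $K$,

$$s^{k+1}\ge\min\Big\{1,\frac{\mu K}{2\bar\rho}|v^k|^2\Big\}>|v^{k+1}|.$$

Whenever $s>|v|$, relation (23) gives $s^+\ge\min\{1,(1+1/(2\bar\rho))s\}$. Since $|v^k|$ keeps decreasing to zero, the inequality $s>|v|$ persists, and $x^k\to x^*$. □

## 6. Applications

For a program as in Section 2.1, let $\mathcal S$ be the set of initial points in $C$ for which $f(x^k)\to\alpha$. We use two standard facts [3]. The first-order theory of the real field is decidable. A semialgebraic set defined over $\mathbb Q$ has finitely many connected components, which can be computed and are connected by piecewise $C^1$ paths.

### 6.1. Initial points, stopping rules and random starts

**Corollary 1.** *Consider a program of Theorem 1, or the program of Theorem 2 with any fixed rational $\rho>0$.*

(i) *The set of rational points of $\mathcal S$ is a complete recursively enumerable set. In particular, it is undecidable.*

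(ii) *For every computable function $\Theta:\mathbb Q^N\to\mathbb N$ there is a rational $x^0\in\mathcal S$ such that $f(x^k)\ge\alpha+1/2$ for all $k\le\Theta(x^0)$.*

(iii) *No algorithm returns, for every rational $x^0\in C$, an index $k$ with $f(x^k)\le\lim_jf(x^j)+1/4$.*

(iv) *The probability $\operatorname{vol}\mathcal S/\operatorname{vol}C$ is not a computable real number.*

*Proof.* The values $f(x^k)$ decrease to $0$ or to $\alpha=-1/2$. So $\mathcal S$ is the increasing union of the sets $\mathcal S_k=\{x^0\in C:f(x^k)<0\}$. Each $\mathcal S_k$ is semialgebraic, and a defining formula can be computed from $k$. Hence the rational points of $\mathcal S$ are recursively enumerable. The map sending $n$ to the centre of $B_n$ reduces $\mathcal H$ to this set, which proves (i).

If (ii) failed, the test $x^0\in\mathcal S_{\Theta(x^0)}$ would decide membership in $\mathcal S$. If (iii) failed, the sign of $f(x^k)$ at the returned index would decide it.

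For (iv), note that the volumes of $C$ and of the sets $\mathcal S_k$ are computable, uniformly in $k$. Indeed, their boundaries have measure zero, and we can count the grid cubes that they contain and those that they meet. If $\operatorname{vol}\mathcal S$ were computable, then for each $n$ we could find $k$ with

$$\operatorname{vol}\mathcal S-\operatorname{vol}\mathcal S_k<\operatorname{vol}B_n.$$

The box $B_n$ is either contained in $\mathcal S$ or disjoint from it. So $n\in\mathcal H$ would be equivalent to the decidable statement $B_n\cap\mathcal S_k\ne\emptyset$, a contradiction. □

### 6.2. Extremal character of the examples

**Proposition 2.** *In the setting of Section 2.1, let $C$, $\varphi$ and $h$ be semialgebraic and defined over $\mathbb Q$.*

(i) *The set of rational points of $\mathcal S$ is recursively enumerable.*

(ii) *It is decidable if every critical point is a local minimizer.*

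*Proof.* (i) The critical set is semialgebraic. Along a $C^1$ path of critical points, the inequality defining criticality applies in both directions, so $f$ has derivative zero. Hence there are finitely many critical values, and $\lim f(x^k)$ is one of them. Thus $x^0\in\mathcal S$ exactly when some $f(x^k)$ lies below every critical value other than $\alpha$. For each $k$ this is decidable.

(ii) Let $Z_k$ be the connected component of $\{x\in C:f(x)\le f(x^k)\}$ that contains $x^k$. The convex majorant $\varphi-h(x^k)-\langle\nabla h(x^k),\cdot-x^k\rangle$ of $f$ is at most $f(x^k)$ on the segment $[x^k,x^{k+1}]$. Hence $Z_{k+1}\subset Z_k$. If some $Z_k$ contains no global solution, then $x^0\notin\mathcal S$.

Conversely, suppose that every $Z_k$ contains a global solution, and put $f_\infty=\lim f(x^k)$. The set $Z=\bigcap_kZ_k$ is compact and connected, and $f\le f_\infty$ on it. It contains a global solution and a critical point of value $f_\infty$.

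The critical points of value $f_\infty$ form a closed subset of $Z$. This subset is also open in $Z$. Indeed, each of its points is a local minimizer, so all nearby points of $Z$ are local minimizers with the same value. The subset therefore equals $Z$, and $f_\infty=\alpha$.

So $x^0\notin\mathcal S$ exactly when some $Z_k$ contains no global solution, which is decidable for each $k$. Together with (i), this gives a decision procedure. □

The examples thus reach the highest degree of undecidability possible in this class. They do so with a single critical point that is not a local minimizer, and at least one such point is necessary.

## Conclusion

A convergence theorem for DCA, even one with a doubly exponential rate and only two possible limits, cannot in general be completed by an effective rule that identifies the limit. The same obstacle excludes a computable bound on the running time of successful runs and a computable value for the success probability of a random start.

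In Theorem 1 the subtracted component is polynomial but not strongly convex. In Theorem 2 it is strongly convex, but its gradient is not Lipschitz. We have not settled whether the limit of a single DCA run can be undecidable when the subtracted component is a strongly convex polynomial.
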